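# The detection boundary of a Darling-Erdős-type CUSUM-procedure for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Darling-Erdős-type CUSUM test based on $d$ estimated long run principal components is known to detect every fixed change in the mean of a functional time series, even a change orthogonal to the leading eigenfunctions. We determine how small the change may be. We assume causal $L^\kappa$-$m$-approximable errors ($\kappa>4$, exponential rate), fixed $d$, simple leading eigenvalues, a change at a fixed fraction $\theta$ of the sample, and a regular lag window $K$ with bandwidth $h\asymp n^{1/\gamma}$, $\gamma>1$. We derive an explicit approximation of the power whose error tends to zero uniformly over all changes $\Delta\in L^2[0,1]$.

The worst-case power passes from the nominal level to one at $\|\Delta\|^2=\lambda_d/(\theta(1-\theta)h\int K)$, where $\lambda_d$ is the $d$-th long run eigenvalue. The transition has relative width $(\log\log n)^{-1/2}$, and we compute its shape. The same boundary governs the consistency of the associated change-point estimate.

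## 1 Introduction

Many change-point tests for functional data project the curves on a few principal components and apply a multivariate CUSUM statistic. A change orthogonal to these components seems to be lost. However, the components are estimated from the same sample, so a change can pull them in its own direction. Two questions arise.

- How large must a change be for this to happen?
- What is the power of the test against smaller changes?

Berkes et al. (2009) introduced the projection approach and described the effect of a fixed change on the sample covariance. Aston & Kirch (2012) showed that a sufficiently large multiple of any change becomes visible. Horváth et al. (2014) observed that a fixed change dominates a kernel estimate of the long run covariance. On this basis Torgovitski (2014, Theorem 3.7 and Proposition 4.3) proved that his Darling-Erdős-type test is consistent against *every* fixed change, even for $d=1$. Other work modifies the projection (Torgovitski, 2015) or avoids it (Aue et al., 2018; Kirch et al., 2026). To our knowledge, the power of the unmodified test against shrinking changes in arbitrary directions has not been determined.

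We show exactly how far the consistency result can be improved, under Assumptions (D), (S) and (K) below.

1. We find the asymptotic power function, uniformly over the size and direction of the change. The same formula gives the probability that the change-point estimate misses (Theorem 3.1).
2. We obtain the uniform detection radius, its constant and the shape of the transition (Corollary 3.2). The radius is of order $h^{-1/2}$. For the bandwidths allowed in Torgovitski (2014) it is therefore of larger order than $n^{-1/6}$, although changes of size $n^{-1/2}\log n$ can be detected without projecting.
3. If the bias of the covariance estimate is negligible, we obtain the transition for each fixed direction orthogonal to the leading eigenfunctions (Corollary 3.3).

The threshold comes from the secular equation of a rank-one update (Golub, 1973). The same mechanism produces the phase transition of spiked random matrices (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2011). Here the update is itself random, and the CUSUM statistic magnifies the fluctuations of the eigenfunctions. Both effects enter the power function.

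**Notation.** We write $H=L^2[0,1]$ and $(x\otimes y)z=\langle y,z\rangle x$. The norm of $H$ and the operator norm are $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. The $L^p$-norm of a random element is $\|\cdot\|_p$, with operators measured in the Hilbert-Schmidt norm. We write $\xi_n=\tilde O(a_n)$ if $\xi_n=O_P(a_n(\log n)^p)$ for some $p$, and "w.h.p." for "with probability tending to one". Constants $c,C>0$ may change from line to line. The standard normal distribution function is $\Phi$.

We observe
$$X_i=\mu+\Delta\,1\{i>k^*\}+Y_i,\qquad 1\le i\le n,\qquad k^*=\lfloor n\theta\rfloor,$$
with $\mu,\Delta\in H$, and test $H_0:\Delta=0$ against $H_A:\Delta\ne0$. The fraction $\theta\in(0,1)$ and the law of the errors are fixed, while $\Delta$ may depend on $n$. Put $\vartheta=\theta(1-\theta)$.

Section 2 describes the errors. Section 3 contains the main results and Section 4 the facts on eigenfunctions behind them. Examples follow in Section 5 and proofs in Section 6.

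## 2 Weakly dependent errors

We use $L^\kappa$-$m$-approximability in the sense of Hörmann & Kokoszka (2010). Let $Y_i=f(\varepsilon_i,\varepsilon_{i-1},\ldots)$ with i.i.d. $\varepsilon_i$ and measurable $f$. Define $Y_i^{(m)}$ by replacing the $\varepsilon_j$ with $j\le i-m$ by independent copies, drawn anew for each $i$. The sequence $\{Y_i^{(m)}\}$ is $m$-dependent.

**Assumption (D).** $EY_0=0$, and for some $\kappa>4$ we have $\|Y_0\|_\kappa<\infty$ and $\|Y_0-Y_0^{(m)}\|_\kappa=O(e^{-cm})$.

This covers the Gaussian functional AR(1) models simulated in Torgovitski (2014). We need three bounds of a standard type.

**Proposition 2.1.** *Under (D), for all real $\omega_i,\omega_{ij}$ and all $n,m\ge1$,*
$$\Big\|\max_{k\le n}\Big\|\sum_{i\le k}\omega_iY_i\Big\|\Big\|_\kappa\le C\Big(\sum_i\omega_i^2\Big)^{1/2},\tag{2.1}$$
$$\Big\|\sum_{i,j\le n}\omega_{ij}\big(Y_i^{(m)}\otimes Y_j^{(m)}-E[Y_i^{(m)}\otimes Y_j^{(m)}]\big)\Big\|_{\kappa/2}\le Cm^2\Big(\sum_{i,j}\omega_{ij}^2\Big)^{1/2}.\tag{2.2}$$
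*For $p=2,3,4$ and $x_1,\ldots,x_p$ in the unit ball of $H$, the joint cumulants satisfy*
$$\big|\mathrm{cum}(\langle Y_{i_1},x_1\rangle,\ldots,\langle Y_{i_p},x_p\rangle)\big|\le C\exp\big(-c\max_{a,b}|i_a-i_b|\big).\tag{2.3}$$

Let $\Gamma_j=E[Y_0\otimes Y_j]$. The long run covariance operator $\mathcal C=\sum_{j\in\mathbb Z}\Gamma_j$ is compact and positive. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\ldots\ge0$ and corresponding orthonormal eigenfunctions by $v_1,v_2,\ldots$

**Assumption (S).** The dimension $d$ is fixed and $\lambda_1>\ldots>\lambda_d>\lambda_{d+1}$.

## 3 The testing procedure and its power

The operator $\mathcal C$ is estimated by
$$\hat{\mathcal C}=\frac1n\sum_{i,j=1}^nK_{ij}\,(X_i-\bar X_n)\otimes(X_j-\bar X_n),\qquad K_{ij}=K\Big(\frac{i-j}h\Big).$$

**Assumption (K).** $K$ is symmetric, compactly supported and of bounded variation, with $|K(x)-1|\le C|x|$ and $K_1:=\int K>0$. The bandwidth is $h=\lfloor c'n^{1/\gamma}\rfloor$ with $c'>0$ and $\gamma>1$.

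The Bartlett, Parzen and truncated windows are included. Torgovitski (2014) takes $\gamma>3$. We put $K_2=\int K^2$.

Let $\hat\lambda_1\ge\ldots\ge\hat\lambda_d$ be the largest eigenvalues of $\hat{\mathcal C}$, with orthonormal eigenfunctions $\hat v_r$. They are positive w.h.p., uniformly in $\Delta$ (see Section 4). Define
$$|x|_\wedge^2=\sum_{r=1}^d\frac{\langle x,\hat v_r\rangle^2}{\hat\lambda_r},\qquad U_k=\Big(\frac n{k(n-k)}\Big)^{1/2}\Big|\sum_{i\le k}(X_i-\bar X_n)\Big|_\wedge .$$
The test statistic is $\hat T_n=\max_{1\le k<n}U_k$. The change-point estimate $\hat k$ is a maximizer.

Let $|\cdot|_0$ be the seminorm formed with $\lambda_r,v_r$ in place of their estimates, and let $T_n$ be the statistic computed from the $Y_i$ with $|\cdot|_0$. We use Theorem 3.10 of Torgovitski (2014): if the errors are causal and $L^\kappa$-$m$-approximable with $\kappa>2$ and a polynomial rate of exponent greater than $2$, and if $\lambda_d>0$, then
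$$P\big(a(\log n)T_n-b_d(\log n)\le x\big)\to\exp(-2e^{-x}),\qquad x\in\mathbb R.\tag{3.1}$$
Here $a(t)=(2\log t)^{1/2}$ and $b_d(t)=2\log t+\frac d2\log\log t-\log\Gamma(d/2)$.

Fix $\alpha\in(0,1)$. The test rejects if $\hat T_n>c_n$, where $c_n$ is any sequence such that $a(\log n)c_n-b_d(\log n)$ tends to the $(1-\alpha)$-quantile of this limit. This includes both the Gumbel and the Brownian-bridge critical values of that paper. In particular $c_n\sim(2\log\log n)^{1/2}$.

We now define the power function. Let $Q$ be the projection on the orthogonal complement of $v_1,\ldots,v_d$. For $r\le d$ let $R_r=(\lambda_r-\mathcal C)^{-1}Q$, the inverse being taken on the range of $Q$. The smoothed operator $\mathcal C_h=\sum_jK(j/h)\Gamma_j$ satisfies $\|\mathcal C_h-\mathcal C\|=O(1/h)$ by (2.3). Its leading unit eigenfunctions can thus be chosen with $v_{r,h}=v_r+O(1/h)$. For $r\le d$ put
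$$\beta_r=\Big(\frac{n\vartheta}{\lambda_r}\Big)^{1/2}\langle\Delta,v_{r,h}\rangle,\qquad G_r=\vartheta K_1h\,\langle\Delta,R_r\Delta\rangle,\qquad\sigma_r^2=1+\vartheta K_2h\,\langle R_r\Delta,\mathcal CR_r\Delta\rangle .$$
Then $0\le G_1\le\ldots\le G_d$. With independent standard normal $N_1,\ldots,N_d$, define
$$\psi_n(\Delta)=P\bigg(\sum_{r=1}^d\Big(\frac{\beta_r+\sigma_rN_r}{1-G_r}\Big)^2\le c_n^2\bigg)\quad\text{if }G_d<1,\qquad\psi_n(\Delta)=0\quad\text{if }G_d\ge1 .$$

**Theorem 3.1.** *Let (D), (S) and (K) hold, and let $0<\delta<\min(\theta,1-\theta)$. Then, as $n\to\infty$,*
$$\sup_{\Delta\in H}\big|P_\Delta(\hat T_n\le c_n)-(1-\alpha)\psi_n(\Delta)\big|\to0,$$
$$\sup_{\Delta\in H}\big|P_\Delta(|\hat k/n-\theta|>\delta)-\psi_n(\Delta)\big|\to0 .$$

The vector $\beta$ is the visible part of the change. The orthogonal part $Q\Delta$ amplifies signal and noise by the factors $1/(1-G_r)$, until it forces rejection at $G_d=1$. When the estimate misses, the proof shows that $\hat k/n$ lies within $o(1)$ of $0$ or $1$.

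The worst case is described by the radius
$$r_n=\Big(\frac{\lambda_d}{\theta(1-\theta)K_1h}\Big)^{1/2}.$$

**Corollary 3.2** (Detection boundary). *Under the assumptions of Theorem 3.1 the following hold.*

*(i) For $x\ge0$ let $\mathcal H_n(x)=\{\Delta:\|\Delta\|^2\ge r_n^2(1-x/c_n)\}$. Then*
$$\inf_{\Delta\in\mathcal H_n(x)}P_\Delta(\hat T_n>c_n)\to1-(1-\alpha)(2\Phi(x)-1),$$
$$\sup_{\Delta\in\mathcal H_n(x)}P_\Delta(|\hat k/n-\theta|>\delta)\to2\Phi(x)-1 .$$
*In particular, the test and the estimate are uniformly consistent over $\|\Delta\|\ge r_n$.*

*(ii) For every $\rho\in(0,1)$ there are changes with $\|\Delta_n\|=\rho r_n$ such that*
$$P_{\Delta_n}(\hat T_n>c_n)\to\alpha,\qquad P_{\Delta_n}(|\hat k/n-\theta|>\delta)\to1 .$$

The order $h^{-1/2}$ also occurs for changes of a fixed shape.

**Corollary 3.3** (Fixed directions). *Let (D), (S) and (K) hold and suppose that $\|\mathcal C_h-\mathcal C\|=o((h/n)^{1/2})$. Let $u$ be a unit vector orthogonal to $v_1,\ldots,v_d$, and let $\Delta_n$ be a multiple of $u$ with*
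$$\|\Delta_n\|^2=\frac{1-x/c_n}{\vartheta K_1h\,\langle u,R_du\rangle},\qquad x\ge0 .$$
*Then*
$$P_{\Delta_n}(\hat T_n>c_n)\to1-(1-\alpha)(2\Phi(x/\sigma)-1),\qquad\sigma^2=1+\frac{K_2\langle R_du,\mathcal CR_du\rangle}{K_1\langle u,R_du\rangle}.$$

The bias condition holds for uncorrelated errors. By (2.3) it also holds whenever $K=1$ near zero.

**Remark 3.4** (The cost of projecting). Replace $|\cdot|_\wedge$ by $\|\cdot\|$ in $\hat T_n$. By (6.1) and (6.2) below, the resulting statistic is $O_P((\log n)^{1/4})$ under $H_0$ and at least $c\sqrt n\|\Delta\|-O_P(1)$ under $H_A$. With the threshold $(\log n)^{1/2}$ it detects all $\|\Delta\|\ge n^{-1/2}\log n$. Projecting therefore costs a factor $(n/h)^{1/2}$, up to logarithms.

## 4 Estimation of the eigenstructure under the alternative

We set
$$q_n=(h/n)^{1/2},\qquad p_n=q_n+1/h,\qquad k_n=\lfloor n/(\log n)^{10}\rfloor,\qquad\ell=\lceil(\log n)^2\rceil,\qquad Y_i'=Y_i^{(\ell)} .$$
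Both $q_n$ and $p_n$ decay polynomially. By (D), $\sum_{i\le n}\|Y_i-Y_i'\|_\kappa$ decays faster than any power of $n$, so $Y$ and $Y'$ are interchangeable in all linear and quadratic forms below. Define
$$n^*=\frac{k^*(n-k^*)}n,\qquad\chi_i=\frac{1\{i>k^*\}-(n-k^*)/n}{\sqrt{n^*}},\qquad D=\sqrt{n^*}\,\Delta,$$
$$Z=\sum_{i\le n}\chi_iY_i,\qquad\Xi=\frac1n\sum_{i,j\le n}K_{ij}\big(Y_i'\otimes Y_j'-E[Y_i'\otimes Y_j']\big).$$
Note that $\sum\chi_i=0$, $\sum\chi_i^2=1$ and $n^*=n\vartheta+O(1)$.

First, the change enters the estimate through an exact rank-one update.

**Proposition 4.1.** *Let (D) and (K) hold. For large $n$,*
$$\hat{\mathcal C}=M+s\otimes s,\qquad s=(A_n/n)^{1/2}(D+Z'),$$
*where the number $A_n$, the random function $Z'$ and the self-adjoint finite-rank operator $M$ do not depend on $\Delta$. They satisfy*
$$A_n=K_1h(1+O(p_n)),\quad Z'=Z+O_P(q_n),\quad M=\mathcal C_h+\Xi+O_P(q_n^2),\quad\|\Xi\|=\tilde O(q_n).$$

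The next statement is deterministic. It needs no spectral gap for the updated operator. This matters because that gap closes at the detection boundary.

Let $M$ be compact and self-adjoint, with $d$ largest eigenvalues $\nu_1>\ldots>\nu_d$ and unit eigenvectors $e_1,\ldots,e_d$. Let $H^\perp$ be their orthogonal complement and $\nu_{d+1}\ge0$ the top of the spectrum on $H^\perp$. Decompose $s\in H$ as $s=s^\parallel+s^\perp$ with $s^\perp$ its projection on $H^\perp$. Let $(\hat\lambda_r,\hat v_r)$, $r\le d$, be leading eigenpairs of $M+s\otimes s$, with $\langle\hat v_r,e_r\rangle\ge0$. Then $\hat\lambda_r\ge\nu_r$. Put
$$g_r=\langle s^\perp,(\nu_r-M)^{-1}s^\perp\rangle,\qquad t_r=\langle s,\hat v_r\rangle,\qquad t=\Big(\sum_{r\le d}t_r^2/\hat\lambda_r\Big)^{1/2}.$$

**Proposition 4.2.** *Suppose that $\|M\|\le1/\eta$ and $\nu_r-\nu_{r+1}\ge\eta>0$ for $r\le d$.*

*(a) If $g_d<1$, then $t\le2\nu_d^{-1/2}\|s^\parallel\|/(1-g_d)$.*

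*(b) There are $t_0,C>0$, depending only on $\eta$ and $d$, such that $t\le t_0$ implies $\|s\|\le C$, $g_d\le1+Ct^2$ and, for $r\le d$,*
$$|\hat\lambda_r-\nu_r|\le Ct^2,\qquad\|\hat v_r-e_r\|\le Ct,\qquad|\langle s,e_r\rangle-(1-g_r)t_r|\le Ct^3 .$$

Finally we need the joint limit of $Z$ and $\Xi$. Asymptotic normality of the kernel estimate alone was studied by Berkes et al. (2016). Let $\xi\in\mathbb R^d$ have the coordinates
$$\xi_r=\lambda_r^{-1/2}\big(\langle Z,v_r\rangle+\langle R_rD,\Xi v_r\rangle\big).$$

**Proposition 4.3.** *Let (D), (S) and (K) hold. Suppose that $h\|\Delta_n\|^2=O(1)$ and $\sigma_r\to\bar\sigma_r$ for $r\le d$. Then $\xi$ converges in distribution to $(\bar\sigma_rN_r)_{r\le d}$. Moreover $\xi=\xi'+o_P(1)$, where $\xi'$ is a function of the $Y_i'$ with $2k_n<i\le n-2k_n$.*

## 5 Examples

**Brownian bridge errors.** Let the $Y_i$ be independent Brownian bridges, so that $\lambda_j=(\pi j)^{-2}$. Take $K=1_{[-1,1]}$ and $\theta=1/2$. Then $r_n^2=2/(\pi^2d^2h)$. For $d=1$ and the smooth direction $u(t)=\sqrt2\sin(2\pi t)$, Corollary 3.3 locates the transition at $\|\Delta\|^2=3/(2\pi^2h)$, with $\sigma^2=4/3$.

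**Small samples.** Our results are asymptotic and use that $n/h$ is much larger than $c_n^2$. For fixed $n$, $d=1$ and $A_n>0$, the identity in Proposition 4.1 gives $\hat T_n^2\to n/A_n$ as $\|\Delta\|\to\infty$. With the above $K$ and $\theta$, $n=50$ and $h=4$, this limit is $50/7.8\approx6.4$. The $10\%$ critical value from the tail approximation used in Torgovitski (2014) has square about $7.2$. Very large changes are therefore missed, in line with the rejection rates near $1\%$ in his Tables 3 and 4. This is the non-monotonic power described by Vogelsang (1999).

## 6 Proofs

**Proof of Proposition 2.1.** For Hilbert-space-valued martingale differences $\zeta_i$ and $p\ge2$, Burkholder's inequality (Burkholder, 1991) gives
$$\Big\|\max_k\Big\|\sum_{i\le k}\zeta_i\Big\|\Big\|_p^2\le C_p\sum_i\|\zeta_i\|_p^2 .$$

For (2.1) we follow Wu (2007). Let $\mathcal F_j=\sigma(\varepsilon_i,i\le j)$ and $\mathcal P_j=E(\cdot|\mathcal F_j)-E(\cdot|\mathcal F_{j-1})$. Since $E(Y_i^{(a)}|\mathcal F_{i-a})=0$, we have $\|\mathcal P_{i-a}Y_i\|_\kappa\le Ce^{-ca}$ and $Y_i=\sum_{a\ge0}\mathcal P_{i-a}Y_i$. Apply Burkholder's inequality for each $a$ and sum.

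For (2.2), split the sum according to the residues of $i$ and $j$ modulo $4m$. In each of the $16m^2$ classes write $i=a+4mk$ and $j=b+4ml$ with $|a-b|\le2m$. The pairs $(Y^{(m)}_{a+4mk},Y^{(m)}_{b+4mk})$, $k\in\mathbb Z$, are independent. The terms with $k=l$ are thus independent and centered. The terms with $l<k$ form a martingale in $k$, with increments $Y^{(m)}_{a+4mk}\otimes\sum_{l<k}\omega_{ij}Y^{(m)}_{b+4ml}$, and the case $l>k$ is symmetric. Burkholder's inequality, applied also to the inner sums, bounds each part by $C(\sum\omega_{ij}^2)^{1/2}$.

For (2.3), split the ordered indices at their largest gap $g$. In the later variables, replace all innovations up to the last earlier index by one independent copy. The two groups become independent, so the cumulant vanishes. By multilinearity and Hölder's inequality, the replacement changes it by $O(e^{-cg})$. ∎

**Proof of Theorem 3.1.** It suffices to treat an arbitrary sequence $\Delta=\Delta_n$, and we may pass to subsequences.

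*Step 1: The noise.* As in Csörgő & Horváth (1997), we separate the ends of the sample from its middle. Let $S_k=\sum_{i\le k}Y_i$ and
$$W_k=\Big(\frac kn\Big)^{1/2}\frac{S_n-S_k}{\sqrt{n-k}}-\Big(\frac{n-k}n\Big)^{1/2}\frac{S_k}{\sqrt k}.$$
Let $\varphi_k$ be the smaller of $\big(k(n-k^*)/(k^*(n-k))\big)^{1/2}$ and its reciprocal. Direct calculation gives
$$U_k=|W_k+\varphi_kD|_\wedge,\qquad W_{k^*}=Z=O_P(1),\qquad\varphi_{k^*}=1.\tag{6.1}$$

Put $J=\{k:k_n<k<n-k_n\}$ and $J_0=\{k:|k-k^*|\le nc_n^{-1/4}\}$. By (2.1), the maximum of $\|S_k\|/\sqrt k$ over a dyadic block has bounded fourth moment. The same holds for the backward sums. There are $O(\log n)$ blocks in total, and $O(\log\log n)$ of them meet $J$. Also $\max_{J_0}\|S_k-S_{k^*}\|=o_P(\sqrt n)$. Hence
$$\max_k\|W_k\|=O_P((\log n)^{1/4}),\quad\max_J\|W_k\|=O_P(c_n^{1/2}),\quad\max_{J_0}\|W_k-Z\|=o_P(1).\tag{6.2}$$

With $S_k'=\sum_{i\le k}Y_i'$, define
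$$T_n'=\max_{k\le k_n}k^{-1/2}\max\big(|S_k'|_0,\ |S_n'-S_{n-k}'|_0\big).$$
Since $(k_n/n)^{1/2}\le(\log n)^{-5}$, the same dyadic bounds show that $\max_{k\notin J}|W_k|_0=T_n'+O_P(1/\log n)$. By (3.1) and (6.2), this maximum equals $T_n$ w.h.p. Thus (3.1) holds for $T_n'$. In particular,
$$T_n'=c_n+o_P(1),\qquad P(T_n'\le c_n)\to1-\alpha.\tag{6.3}$$

*Step 2: The statistic at the change point.* By Proposition 4.1, $\|M-\mathcal C\|=\tilde O(p_n)$. So w.h.p. Proposition 4.2 applies with a fixed $\eta$, and $|\cdot|_\wedge\le C\|\cdot\|$. Perturbation theory for simple isolated eigenvalues (Kato, 1976) gives $\nu_r=\lambda_r+\tilde O(p_n)$ and, with a suitable sign,
$$e_r=v_{r,h}+\tilde R_r\Xi v_r+\tilde O(q_np_n).\tag{6.4}$$
Here $\tilde R_r$ equals $(\lambda_r-\mathcal C)^{-1}$ on the complement of $v_r$, and $\tilde R_rv_r=0$. To obtain (6.4), expand around $\mathcal C_h$ with remainder $\tilde O(q_n^2)$, and then replace $\mathcal C_h$ by $\mathcal C$ in the linear term at a cost $\tilde O(q_n/h)$.

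Define $x,y\in\mathbb R^d$ and $\Lambda$ by
$$x_r=\frac{\langle D+Z',\hat v_r\rangle}{\hat\lambda_r^{1/2}},\qquad y_r=\frac{\langle D+Z',e_r\rangle}{\lambda_r^{1/2}},\qquad\Lambda=|x|=|D+Z'|_\wedge=(n/A_n)^{1/2}t .$$
On $L_n=\{\Lambda\le\log n\}$ we have $t=O(q_n\log n)$. There Proposition 4.2(b) shows that the $g_r$ are bounded and that
$$\hat\lambda_r=\lambda_r+\tilde O(p_n),\quad\hat v_r=v_r+\tilde O(p_n),\quad g_d\le1+\tilde O(p_n),\quad y_r=(1-g_r)x_r+\tilde O(p_n).\tag{6.5}$$

We claim that there are events $B_n$, independent of $T_n'$, such that for every real sequence $\delta_n\to0$,
$$P\big(\{\Lambda\le c_n+\delta_n\}\,\triangle\,B_n\big)\to0,\qquad P(B_n)=\psi_n(\Delta_n)+o(1).\tag{6.6}$$

Two observations will be used repeatedly. Since $R_d\ge Q/\lambda_d$,
$$G_d\ge\|Q\Delta\|^2/r_n^2,\tag{6.7}$$
so the $\sigma_r$ are bounded when $G_d<1$. In that case $\psi_n$ is the probability that $(\beta_r+\sigma_rN_r)_r$ lies in the centered ellipsoid $\mathcal E_n$ with semi-axes $c_n(1-G_r)\le c_n$. Hence $\psi_n\to0$ whenever $|\beta|/c_n\to\infty$.

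*Case 1: $h\|\Delta_n\|^2\to\infty$.* Then $\|s\|\to\infty$ in probability. By Proposition 4.2(b), $t>t_0$ w.h.p., so $P(L_n)\to0$. For those $n$ with $G_d<1$, (6.7) gives $\|Q\Delta_n\|=o(\|\Delta_n\|)$, whence $|\beta|\ge c\sqrt n\|\Delta_n\|\ge c/q_n$. Thus $\psi_n\to0$, and (6.6) holds with $B_n=\emptyset$.

In the remaining cases $h\|\Delta_n\|^2=O(1)$, that is, $\|D\|=O(1/q_n)$. We may assume that the $\sigma_r$ converge. We have $s=(\vartheta K_1h)^{1/2}\Delta_n+O_P(p_n)$. The operator $(\nu_r-M)^{-1}$ on $H^\perp$, extended by zero, differs from $R_r$ by $\tilde O(p_n)$. Together with (6.4) this gives
$$g_r=G_r+\tilde O(p_n),\qquad y_r=\beta_r+\lambda_r^{-1/2}\big(\langle Z,v_r\rangle+\langle\tilde R_rD,\Xi v_r\rangle\big)+\tilde O(p_n).\tag{6.8}$$

*Case 2: $|\beta|\ge q_n^{-1/2}$.* By (6.8), $y=\beta+\tilde O(1)$, whereas $y=\tilde O(1)$ on $L_n$. So $P(L_n)\to0$ and $\psi_n\to0$. Take $B_n=\emptyset$.

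From now on let $|\beta|\le q_n^{-1/2}$. Then $\|(I-Q)D\|=O(q_n^{-1/2}+1/(q_nh))$, so $\tilde R_r$ may be replaced by $R_r$ in (6.8) at a cost $o_P(1)$. Proposition 4.3 gives
$$y=\beta+\xi'+o_P(1).\tag{6.9}$$
We may assume that $c_n(1-G_d)$ has a limit in $[-\infty,\infty]$.

*Case 3: The limit is at most $0$.* On $\{\Lambda\le c_n+\delta_n\}$, (6.5) and (6.8) give $|1-g_d|=o_P(1/c_n)$, and therefore $y_d=o_P(1)$. But $y_d-\beta_d$ has a nondegenerate normal limit, so this event has vanishing probability. Also $\psi_n\to0$, because either $G_d\ge1$ or the last semi-axis of $\mathcal E_n$ tends to zero. Take $B_n=\emptyset$.

*Case 4: The limit is positive.* Now $1-G_r\ge c/c_n$ and $(1-g_r)/(1-G_r)=1+\tilde O(p_n)$. Put
$$\Lambda^\circ=\Big(\sum_{r\le d}\frac{y_r^2}{(1-G_r)^2}\Big)^{1/2}.$$
On $L_n$, (6.5) gives $\Lambda=\Lambda^\circ+\tilde O(p_n)$. If $\Lambda^\circ\le2c_n$, then $|y|\le2c_n$, and Proposition 4.2(a) gives w.h.p.
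$$\Lambda\le C|y|/(1-g_d)\le Cc_n^2\le\log n .$$
Thus $\Lambda=\Lambda^\circ+o_P(1)$ whenever either is at most $2c_n$.

Take $B_n=\{\beta+\xi'\in\mathcal E_n\}$. This event is independent of $T_n'$ because $\ell<k_n$. We have $\{\Lambda^\circ\le z\}=\{y\in(z/c_n)\mathcal E_n\}$, and $\mathcal E_n$ lies in the ball of radius $c_n$. By (6.9), on the symmetric difference in (6.6) the point $\beta+\xi'$ is therefore within $o_P(1)$ of the boundary of $\mathcal E_n$.

We use two facts from Bhattacharya & Ranga Rao (1976, Sections 2 and 3). Weak convergence to a nondegenerate normal law is uniform over convex Borel sets. The normal measure of the $\epsilon$-neighbourhood of the boundary of a convex set tends to zero with $\epsilon$, uniformly in the set. Such a neighbourhood is a difference of two nested convex sets, so both parts of (6.6) follow.

*Step 3: Conclusion.* By (6.1), w.h.p.
$$|U_k-\varphi_k\Lambda|\le C\|W_k-\varphi_kZ'\|\qquad\text{for all }k.$$
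By (6.2), the right-hand side is uniformly $O_P((\log n)^{1/4})$. It is $O_P(c_n^{1/2})$ on $J$ and $o_P(1)$ on $J_0$. Outside $J_0$ we have $\varphi_k\le1-c\,c_n^{-1/4}$. Consequently, w.h.p.:

- If $\Lambda>\log n$, then $\hat k\in J_0$ and $\hat T_n=\Lambda+o_P(1)>c_n$.
- If $c_n/2\le\Lambda\le\log n$, then $\max_JU_k=\Lambda+o_P(1)$, and this maximum is attained only in $J_0$.
- If $\Lambda<c_n/2$, then $\max_JU_k<2c_n/3$.

Outside $J$ we have $\varphi_k=O((\log n)^{-5})$. On $L_n$, (6.5) and Step 1 therefore give
$$\max_{k\notin J}U_k=T_n'+O_P(1/\log n).$$
This error is negligible on the scale $1/a(\log n)$ of (3.1), whose limit law is continuous.

Any $o_P(1)$ term lies w.h.p. between $\pm\delta_n$ for some $\delta_n\to0$. Hence (6.3) and (6.6) show that, up to events of vanishing probability,
$$\{\hat T_n\le c_n\}=B_n\cap\{T_n'\le c_n\},\qquad\{\hat k\notin J\}=\{\hat k\notin J_0\}=B_n .$$
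Both assertions follow from (6.3), (6.6) and the independence of $B_n$ and $T_n'$. ∎

**Proof of Corollary 3.2.** For (i) we show that $\sup_{\mathcal H_n(x)}\psi_n\to2\Phi(x)-1$.

Let $\Delta_n\in\mathcal H_n(x)$, and consider a subsequence on which $\psi_n(\Delta_n)$ is bounded away from zero. Then $G_d<1$ and $|\beta|=O(c_n)$, so
$$\|(I-Q)\Delta_n\|=O(c_nn^{-1/2}+\|\Delta_n\|/h)=O(c_np_n\|\Delta_n\|).$$
By (6.7), $c_n(1-G_d)\le x+o(1)$. Since $\sigma_d\ge1$,
$$\psi_n(\Delta_n)\le P\big(|\beta_d+\sigma_dN_d|\le x+o(1)\big)\le2\Phi(x)-1+o(1).$$

Conversely, $\mathcal C$ is compact and $H$ has infinite dimension. So there are unit vectors $u_n$, orthogonal to all $v_r$ and $v_{r,h}$ with $r\le d$, such that $\|\mathcal Cu_n\|\le1/n$. They satisfy $R_ru_n=u_n/\lambda_r+O(1/n)$. For $\Delta_n=\rho_nr_nu_n$ with $0<\rho_n\le1$ we get
$$\beta=0,\qquad\sigma_r\to1,\qquad G_r=\rho_n^2\lambda_d/\lambda_r+O(1/n).$$
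If $\rho_n^2=1-x/c_n$, then $c_n(1-G_d)\to x$ and $c_n(1-G_r)\to\infty$ for $r<d$. Hence $\psi_n\to2\Phi(x)-1$, which proves (i). If $\rho_n=\rho<1$, all semi-axes tend to infinity and $\psi_n\to1$. This proves (ii). ∎

**Proof of Corollary 3.3.** We have $|\beta|=O(q_n^{-1}\|\mathcal C_h-\mathcal C\|)\to0$, $c_n(1-G_d)=x$ and $\sigma_d\to\sigma$. For $r<d$ the ratio $G_r/G_d=\langle u,R_ru\rangle/\langle u,R_du\rangle$ is a constant below one, so $c_n(1-G_r)\to\infty$. Hence $\psi_n\to2\Phi(x/\sigma)-1$. ∎

**Proof of Proposition 4.1.** Let $\mathbf K=(K_{ij})_{i,j\le n}$, and let $\hat{\mathcal C}_0$ be the estimate computed from the $Y_i$. Put
$$A_n=\chi^{\mathsf T}\mathbf K\chi,\qquad Z'=A_n^{-1}\sum_j(\mathbf K\chi)_j(Y_j-\bar Y_n),\qquad M=\hat{\mathcal C}_0-\frac{A_n}nZ'\otimes Z'.$$
Since $X_i-\bar X_n=Y_i-\bar Y_n+\chi_iD$, completing the square gives $\hat{\mathcal C}=M+s\otimes s$ as soon as $A_n>0$.

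Bounded variation gives $\bar h:=\sum_{j\in\mathbb Z}K(j/h)=K_1h+O(1)$. The vector $\mathbf K\chi-\bar h\chi$ vanishes except at $O(h)$ indices near $1$, $k^*$ and $n$, where its entries are $O(hn^{-1/2})$. Hence
$$A_n=\bar h+O(h^2/n),\qquad|\mathbf K\chi/A_n-\chi|=O(q_n).$$
Centering a coefficient vector does not increase its length, so (2.1) yields $Z'-Z=O_P(q_n)$. In particular $M=\hat{\mathcal C}_0+O_P(q_n^2)$.

The row sums of $\mathbf K$ are $O(h)$. By (2.1), omitting $\bar Y_n$ from $\hat{\mathcal C}_0$ therefore costs $O_P(h/n)$. By (2.3), $n^{-1}\sum K_{ij}\Gamma_{j-i}=\mathcal C_h+O(1/n)$. This proves the expansion of $M$. Finally $\sum K_{ij}^2=O(nh)$, so (2.2) gives $\|\Xi\|=O_P(\ell^2q_n)$. ∎

**Proof of Proposition 4.2.** For $z\ge0$ let $F(z)$ be the sum of the $d$ largest eigenvalues of $M+z\,s\otimes s$. By Ky Fan's principle it is the maximal trace over $d$-dimensional subspaces. Put $\tau^2=\sum_{r\le d}t_r^2$.

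(a) Take $z=2/(1+g_d)$, so that $z>1$ and $z^2g_d\le1$. Testing with $\hat v_1,\ldots,\hat v_d$ gives
$$F(z)\ge F(1)+(z-1)\tau^2\ge F(0)+(z-1)\tau^2 .$$
On the other hand, $(a+b)^2\le\frac z{z-1}a^2+zb^2$ implies
$$M+z\,s\otimes s\ \le\ M+\frac{z^2}{z-1}s^\parallel\otimes s^\parallel+z^2s^\perp\otimes s^\perp .$$
The operator on the right leaves $H^\perp$ invariant. It is at most $\nu_d$ there, since the Cauchy-Schwarz inequality gives $\langle w,s^\perp\rangle^2\le g_d\langle w,(\nu_d-M)w\rangle$ for $w\in H^\perp$. On the span of $e_1,\ldots,e_d$ it is at least $\nu_d$. Its $d$ largest eigenvalues thus add up to its trace on that span, and
$$F(z)\le F(0)+\frac{z^2}{z-1}\|s^\parallel\|^2 .$$
So $\tau\le z\|s^\parallel\|/(z-1)=2\|s^\parallel\|/(1-g_d)$. It remains to use $t\le\nu_d^{-1/2}\tau$.

(b) We have $\hat\lambda_1\le\nu_1+t_1^2\le\nu_1+t^2\hat\lambda_1$. For $t^2\le1/2$ this gives $\hat\lambda_1\le2\nu_1$. Hence $\tau=O(t)$ and $\|s\|^2\le\hat\lambda_1+\|M\|=O(1)$. Testing $M$ with the $\hat v_r$ gives $F(1)\le F(0)+\tau^2$, so $0\le\hat\lambda_r-\nu_r\le\tau^2$.

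For small $t$, the number $\hat\lambda_r$ therefore has distance at least $\eta/2$ from the spectrum of $M$ on the complement of $e_r$. Projecting $(\hat\lambda_r-M)\hat v_r=t_rs$ on that complement yields
$$\hat v_r=\langle\hat v_r,e_r\rangle e_r+t_r(\hat\lambda_r-M)^{-1}\big(s-\langle s,e_r\rangle e_r\big).$$
The last term is $O(t)$. Thus $\langle\hat v_r,e_r\rangle=1-O(t^2)$, $\|\hat v_r-e_r\|=O(t)$ and $\langle s,e_r\rangle=O(t)$ for all $r\le d$. Taking the inner product of the display with $s$ now gives
$$t_r=\langle s,e_r\rangle+t_rg_r+O(t^3).$$

Finally, test $M+s\otimes s$ with $e_1,\ldots,e_{d-1}$ and a unit vector of $H^\perp$. With $F(1)\le F(0)+\tau^2$ this shows that
$$\langle w,s^\perp\rangle^2\le\langle w,(\nu_d-M)w\rangle+\tau^2\|w\|^2,\qquad w\in H^\perp .$$
For $w=(\nu_d-M)^{-1}s^\perp$ we have $\|w\|^2\le g_d/\eta$, so $g_d^2\le g_d(1+\tau^2/\eta)$. ∎

**Proof of Proposition 4.3.** The vectors $z_r=q_nR_rD$ are nonrandom, bounded and orthogonal to $v_1,\ldots,v_d$. Up to a negligible error,
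$$\lambda_r^{1/2}\xi_r=\sum_i\chi_i\langle Y_i',v_r\rangle+\frac1{\sqrt{nh}}\sum_{i,j}K_{ij}\big(\langle Y_i',v_r\rangle\langle Y_j',z_r\rangle-E[\langle Y_i',v_r\rangle\langle Y_j',z_r\rangle]\big).\tag{6.10}$$
Define $\xi'$ by restricting $i$ and $j$ to $(2k_n,n-2k_n]$. This omits $O(k_n)$ linear terms and $O(k_nh)$ nonzero quadratic terms. By (2.1) and (2.2), $\xi-\xi'=O_P(\ell^2(k_n/n)^{1/2})=o_P(1)$.

We compute the covariances with $Y$ in place of $Y'$, using (2.3) and dominated convergence.

- Since $\sum_i\chi_i\chi_{i+a}\to1$ for each $a$, the linear parts have covariance $\langle v_r,\mathcal Cv_{r'}\rangle+o(1)$.
- The covariance of a linear and a quadratic part is a sum of third cumulants and is $O(h^{-1/2})$.
- In the covariance of two quadratic parts, the fourth cumulants contribute $O(1/h)$.

For the remaining products of covariances, note that $(nh)^{-1}\sum_{i,j}K_{ij}K_{i+a,j+b}$, with all indices in $[1,n]$, is bounded and tends to $K_2$ for fixed $a,b$. These products therefore contribute
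$$K_2\big(\langle v_r,\mathcal Cv_{r'}\rangle\langle z_r,\mathcal Cz_{r'}\rangle+\langle v_r,\mathcal Cz_{r'}\rangle\langle z_r,\mathcal Cv_{r'}\rangle\big)+o(1).$$
The second product vanishes, and so does the first if $r\ne r'$. As $z_r=(\vartheta h)^{1/2}R_r\Delta_n+o(1)$, the covariance matrix of $\xi$ tends to $\mathrm{diag}(\bar\sigma_1^2,\ldots,\bar\sigma_d^2)$.

For normality, take a fixed nonzero linear combination of the variables (6.10). Group its terms according to $i$ into blocks whose length is a large multiple of $h$. The $O(q_n^{-2})$ block sums $V_l$ are centered and 1-dependent. With $p=\min(\kappa/2,3)>2$, (2.1) and (2.2) give $\|V_l\|_p=O(\ell^2q_n)$. Hence
$$\sum_lE|V_l|^p=O(\ell^{2p}q_n^{p-2})\to0 .$$
For centered 1-dependent variables whose sum has variance one, and $2<p\le3$, the Kolmogorov distance of the sum from $\Phi$ is at most $C\sum_lE|V_l|^p$ (Chen & Shao, 2004). Our variance has a positive limit, so the Cramér-Wold device completes the proof. ∎
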